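# Filter-based Constraints Can Destabilize Modifier Adaptation on Any Compact Set of Gains in (0,1)

Claude

*Autonomous unpublished manuscript*

**Abstract:** KMAy is a modifier-adaptation scheme that imposes the model constraints at both the optimal and the filtered inputs. We ask what the set of filter gains that fail to stabilize the plant optimum can look like. We assume exact plant values and gradients, a constant scalar gain, and globally solved subproblems. We consider a class of quadratic plants and models, called balanced pairs, on which standard modifier adaptation converges for every gain in (0,1]. On this class, the sets of non-stabilizing gains of KMAy are exactly the compact subsets of (0,1). For rational data, they are exactly the effectively closed ones. A fixed number of inputs and constraints suffices to obtain them all. Hence reducing the gain can destroy and restore stability infinitely many times, and local stability is undecidable at every rational gain in (0,1). An example with four inputs is solved completely.

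*Keywords:* Real-time optimization, modifier adaptation, filter gain, stability, undecidability.

## 1. INTRODUCTION

Real-time optimization steers a plant toward its best steady state using measurements and an imperfect model. Modifier adaptation (MA) and its output version (MAy) add affine corrections to the model, solve the corrected problem, and move the inputs a fraction $K$ of the way to its solution (Marchetti et al., 2009). They require an adequate model, that is, one whose corrected problem has a strict local minimum at the plant optimum.

Adequacy can be enforced by convexifying the model (François and Bonvin, 2013). Papasavvas and Francois (2019, 2020) instead impose each constraint a second time, at the filtered inputs. For their scheme, KMAy, a positive definite reduced Hessian of the cost gives adequacy at small gains.

Adequacy does not settle which gains work. For MA, local convergence is studied through the eigenvalues of the linearized iteration (Marchetti et al., 2009). With a scalar gain these have the form $1-K\mu$, so the gains that pass the test form an interval starting at zero. Papasavvas (2021) develops rules for tuning the filter, and devotes Section 3.2.2 to the effect of the additional constraints on stability. Sufficient conditions for global convergence of related schemes use convex upper bounds (Marchetti et al., 2017) or small steps (Häberle et al., 2020). To our knowledge, the following question has not been asked.

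*Which subsets of $(0,1]$ can be the set of gains at which KMAy fails to stabilize the plant optimum?*

We answer it for a class of quadratic problems on which MAy never fails: the possible sets are precisely the compact subsets of $(0,1)$. The reason is that the two copies of a constraint create a kink in the subproblem, at a position set by the measured constraint value. We show that these kinks can compute maxima of linear forms and can measure $K$ itself, arbitrarily close to a regular optimum.

Undecidability of stability is known for saturated linear systems (Blondel et al., 2001) and for homogeneous polynomial vector fields (Shevchenko et al., 2026). In those results the dynamics are designed directly, whereas here only the Hessians of a plant and a model are chosen. Fractal convergence boundaries of gradient descent (Sohl-Dickstein, 2024; Liang and Montúfar, 2025) concern trajectories from given initial points, rather than local stability at a nondegenerate optimum. The classical simulation techniques that we use are credited in Section 3.3.

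Section 2 fixes the setting, Section 3 proves the characterization, Section 4 solves a small example, and Section 5 concludes.

## 2. REAL-TIME OPTIMIZATION WITH FILTER-BASED CONSTRAINTS

### 2.1 Optimization Problem

The subscript $p$ refers to the plant, $[a]_+:=\max(a,0)$, and a superscript $+$ denotes the next iterate. The inputs are $u=(x,w)\in\mathbb R^n\times\mathbb R^{n_g}$. The plant problem is

$$\min_u\ \Phi_p(u):=\tfrac12|x|^2-\sum_i w_i\quad\text{s.t.}\quad G_{i,p}(u):=w_i+\tfrac12x^{\mathsf T}P_ix\le0,\quad i=1,\dots,n_g.\tag{2.1}$$

The model has the same cost and the constraints $G_i(u):=w_i+\frac12x^{\mathsf T}B_ix$. All matrices are symmetric.

**Definition 1.** The plant and the model form a *balanced pair* if $\sum_iP_i=\sum_iB_i=0$. The pair is *rational* if all matrix entries are rational.

For a balanced pair, $\Phi_p=\frac12|x|^2-\sum_iG_{i,p}$. Thus $u_p^\star=0$ is the global optimum and the only KKT point, and all its multipliers equal one. The constraint gradients are linearly independent everywhere. At the optimum, the reduced Hessians of the cost, the plant Lagrangian and the model Lagrangian all equal the identity. The model is therefore adequate for MAy and satisfies condition A of Papasavvas and Francois (2019).

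### 2.2 The MAy and KMAy Iterations

We take the cost and constraints as outputs, so MA and MAy coincide. The cost needs no correction, and the corrected constraints at $u_k$ are

$$G_{i,k}(v):=G_i(v)+(G_{i,p}-G_i)(u_k)+\nabla(G_{i,p}-G_i)(u_k)^{\mathsf T}(v-u_k).$$

In terms of the unfiltered inputs $v$, KMAy reads

$$\begin{aligned}&v_k\in\arg\min_v\ \{\Phi_p(v):\ G_{i,k}(v)\le0,\ \ G_{i,k}(u_k+K(v-u_k))\le0\ \ \forall i\},\\&u_{k+1}=u_k+K(v_k-u_k).\end{aligned}\tag{2.2}$$

MAy omits the second group of constraints.

**Assumption 1.** Plant values and gradients are exact, $K\in(0,1]$ is constant, and $v_k$ is any global minimizer.

**Definition 2.** A gain is *stabilizing* if $u_p^\star$ is locally asymptotically stable for (2.2), with all choices of minimizers allowed. The set of the other gains in $(0,1]$ is denoted by $\mathcal N$.

**Definition 3.** A subset of $\mathbb R$ is *effectively closed* if an algorithm lists rational open intervals whose union is its complement.

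*Remark 1.* Input bounds with $0$ in their interior make the feasible set compact without changing $\mathcal N$. Indeed, the formulas of Lemma 1 show that $v_k$ is near $0$ whenever $u_k$ is. We therefore omit such bounds.

## 3. CHARACTERIZATION OF THE NON-STABILIZING GAINS

Throughout this section, pairs are balanced and Assumption 1 holds.

### 3.1 Necessary Conditions

**Lemma 1.** Let $E_i:=P_i-B_i$ and $h_i:=2G_{i,p}(u)/K$. In the coordinates $(x,h)$, KMAy is

$$d\in\arg\min_d\ |x+d|^2+(1-K)\sum_i[d^{\mathsf T}B_id-h_i]_+,\tag{3.1}$$

$$x^+=x+Kd,\qquad h_i^+=K\,d^{\mathsf T}E_id-(1-K)[d^{\mathsf T}B_id-h_i]_+.\tag{3.2}$$

MAy converges to $u_p^\star$ from every initial point, for every $K\in(0,1]$.

**Proof.** Write $v=u+(d,\delta)$ and $g_i=G_{i,p}(u)$. The corrected constraint at $u+\theta(d,\delta)$ equals

$$g_i+\theta(\delta_i+x^{\mathsf T}P_id)+\tfrac12\theta^2d^{\mathsf T}B_id.$$

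The plant constraint is the same expression with $P_i$ in place of $B_i$. The cost decreases with $\delta_i$, which therefore takes the largest value allowed by $\theta=1$ and $\theta=K$:

$$2(\delta_i+x^{\mathsf T}P_id)=-h_i-Kd^{\mathsf T}B_id-(1-K)[d^{\mathsf T}B_id-h_i]_+.$$

Substitution gives (3.1) and (3.2), since the pair is balanced. With $\theta=1$ alone, the same computation gives $d=-x$. Then $x^+=(1-K)x$ and $g_i^+=(1-K)g_i+O(|x|^2)$. □

At the optimum, $d=0$ is the unique solution of (3.1), so the model is adequate for KMAy at every gain. Also, $x\to0$ implies $d\to0$ and then $h\to0$, because $|h_i^+|\le(1-K)|h_i|+O(|d|^2)$.

Suppose now that $x$ is split into *blocks* $x_j$ and that each nonzero $B_i$ acts on one block only. Problem (3.1) then separates. In the next lemma, sums run over the constraints acting on block $j$.

**Lemma 2.** Let $L_j:=\sum_i\|B_i\|$ and $V_j:=|x_j|^2+K\sum_i[-h_i]_+$.

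(a) We have
$$V_j^+\le\Big(1-\frac K{1+L_j}\Big)V_j-K(1-K)|d_j|^2+K^2\sum_i|d^{\mathsf T}E_id|.$$
In particular, $x_j,d_j\to0$ whenever the last sum tends to zero.

(b) If $(1-K)L_j<1/2$, then $x_j,d_j\to0$ along every sequence.

**Proof.** (a) Let $\Pi=(1-K)\sum_i[d^{\mathsf T}B_id-h_i]_+$. Comparing $d_j$ with $-x_j/(1+L_j)$ gives

$$|x_j+d_j|^2+\Pi\le\frac{L_j}{1+L_j}|x_j|^2+(1-K)\sum_i[-h_i]_+.$$

Combine this with $\sum_i[-h_i^+]_+\le\Pi+K\sum_i|d^{\mathsf T}E_id|$ and the identity

$$|x_j^+|^2=(1-K)|x_j|^2+K|x_j+d_j|^2-K(1-K)|d_j|^2.$$

(b) Stationarity gives $x_j+d_j+(1-K)\sum_i\theta_iB_id_j=0$ with $\theta_i\in[0,1]$. With $\gamma=(1-K)L_j$, it follows that $|x_j+d_j|\le\frac\gamma{1-\gamma}|x_j|$. Hence $x_j^+=(1-K)x_j+K(x_j+d_j)$ contracts by a fixed factor. □

**Theorem 1.** For every balanced pair, $\mathcal N$ is a compact subset of $(0,1)$. It is effectively closed if the pair is rational. A gain is stabilizing if and only if all KMAy sequences converge to $u_p^\star$, and convergence is then exponential.

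**Proof.** Put $R=|x|^2+\sum_i|h_i|$. The iteration is invariant under $(x,h,d)\mapsto(cx,c^2h,cd)$ for $c>0$, and its graph is closed, jointly with $K\in(0,1]$. Comparison with $d=0$ gives $|x+d|^2\le R$. Thus $R^+$ is at most a constant times $R$, uniformly in $K$.

Let $\mathcal N_N$ be the set of gains admitting a sequence with $R_0=1$ and $R_k\ge1/2$ for $k\le N$. By compactness, it is closed in $(0,1]$. If $K$ belongs to every $\mathcal N_N$, a diagonal argument gives a sequence with $R_k\ge1/2$ for all $k$. Its rescaled copies start arbitrarily near the optimum, so $K\in\mathcal N$. If $K\notin\mathcal N_N$ for some $N$, then $R$ is halved within $N$ steps from any state. This gives stability and exponential convergence. Hence $\mathcal N=\bigcap_N\mathcal N_N$, and the last assertion holds.

By Lemma 2 with a single block, $K$ is stabilizing if $K\le(1+\sum_i\|E_i\|)^{-1}$ or $(1-K)\sum_i\|B_i\|<1/2$. So $\mathcal N$ is a closed subset of a rational interval $[\alpha,\beta]\subset(0,1)$.

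For a rational pair, whether a rational interval misses $\mathcal N_N\cap[\alpha,\beta]$ is a first-order sentence over the ordered field of reals. Such sentences are decidable (Tarski, 1951). Listing these intervals for all $N$ proves effective closedness. □

The rest of this section proves the converse.

### 3.2 Operations Performed by the Duplicated Constraints

From now on, blocks have dimension two. Each has a *scale* $\kappa>0$ and an *output* $z_j:=d_{j1}^2-d_{j2}^2$. We specify a constraint on block $j$ by a triple $(\sigma,c,Q)$, consisting of a sign, a positive weight and a quadratic form in the whole vector $d$:

$$d^{\mathsf T}B_id=\sigma c\kappa\,z_j,\qquad d^{\mathsf T}E_id=\sigma c\kappa\,Q(d).$$

Its *threshold* is $\eta_i:=h_i/(\sigma c\kappa)$. Initial thresholds can be assigned freely through $w$. By Lemma 1, $d_j$ minimizes

$$|x_j+d_j|^2+(1-K)\kappa\,\pi(z_j),\qquad\pi(z):=\sum_ic_i[\sigma_i(z-\eta_i)]_+,\tag{3.3}$$

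and the thresholds evolve by

$$\eta_i^+=KQ_i(d)-(1-K)\sigma_i[\sigma_i(z_j-\eta_i)]_+.\tag{3.4}$$

**Lemma 3.** Let $(1-K)\kappa>1$. If $\pi$ has slope at least $1$ on $(M,\infty)$, then $z_j\le M$. If it has slope at most $-1$ on $(-\infty,M)$, then $z_j\ge M$. Both statements hold for every $x_j$.

**Proof.** A minimizer satisfies $d_{jl}x_{jl}\le0$ for $l=1,2$, since changing signs does not affect $z_j$. If $z_j>M$, increase $d_{j2}^2$ by a small $\epsilon$ while preserving this sign condition. The first term of (3.3) rises by at most $\epsilon$, and the second falls by at least $(1-K)\kappa\epsilon$. This contradicts optimality. For the second statement, increase $d_{j1}^2$. □

We use three types of blocks. In the table, $\Omega$ is a quadratic form that dominates the absolute value of each input of the block.

| Block | Constraints | Thresholds |
|---|---|---|
| Register with input $Q$ | $(+,1,Q)$, $(-,1,Q)$ | $\underline\eta$, $\overline\eta$ |
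| Gate with inputs $Q_1,\dots,Q_m$ | $(-,2,Q_i)$ for $i\le m$, $(+,1,-\Omega)$, $(+,2m-1,\Omega)$ | $\eta_i$, $\eta_{\rm lo}$, $\eta_{\rm hi}$ |
| Sensor with input $Q$ | those of a gate with $m=1$, $Q_1=0$, and also $(+,2,Q)$, $(-,2,\Omega)$ | those of the gate, and $e$, $\eta'_{\rm hi}$ |

Each type satisfies $\sum\sigma_ic_i=0$, so its matrices $B_i$ sum to zero.

**Lemma 4.** Let $(1-K)\kappa>1$. Along every KMAy sequence, the following relations hold up to errors that tend to zero:

$$\begin{aligned}\text{register:}&\quad z^+=KQ(d),\\\text{gate:}&\quad z^+=K\max_iQ_i(d),\\\text{sensor:}&\quad z=[e]_+,\qquad e^+=KQ(d)-(1-K)[-e]_+.\end{aligned}$$

The initial thresholds can be chosen so that all errors vanish and $z$ (or $e$, for a sensor) has any prescribed initial value.

**Proof.** For a register, Lemma 3 places $z$ between the two thresholds. By (3.4),

$$\underline\eta^+\le KQ(d)\le\overline\eta^+,\qquad\overline\eta^+-\underline\eta^+=(1-K)[\overline\eta-\underline\eta]_+.$$

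So the error decays geometrically, and it vanishes if the thresholds start equal.

Put $M=\max_i\eta_i$ for a gate and $M=\max(\eta_1,e)$ for a sensor. After one iteration, (3.4) guarantees $\eta_{\rm lo}\le M$ and, for a sensor, $\eta_{\rm hi}\le\eta'_{\rm hi}$.

On $(M,\infty)$, the threshold $\eta_{\rm lo}$ contributes slope $1$ to $\pi$, and the other contributions have a nonnegative sum. Below $\min(M,\eta_{\rm hi})$, it contributes at most $1$, and the others sum to at most $-2$. For a sensor, the latter holds because $\eta'_{\rm hi}$ contributes $-2$ while $\eta_1$ and $e$ together contribute at most $0$. Lemma 3 gives

$$M-\epsilon\le z\le M,\qquad\epsilon:=[M-\eta_{\rm hi}]_+.$$

From (3.4),

$$M^+\le K\Omega+(1-K)(M-z),\qquad\eta_{\rm hi}^+=K\Omega-(1-K)[z-\eta_{\rm hi}]_+.$$

Since $M-z+[z-\eta_{\rm hi}]_+=\epsilon$, we obtain $\epsilon^+\le(1-K)\epsilon$. Moreover, $0\le\eta_i^+-KQ_i\le\epsilon$ and $e^+=KQ-(1-K)[z-e]_+$. The stated relations follow.

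For exactness, start a gate with all thresholds equal. Start a sensor with $\eta_1=\eta_{\rm lo}=0$ and $\eta_{\rm hi}=\eta'_{\rm hi}=[e]_+$. The orderings above then hold from the start, with $\epsilon=0$. □

### 3.3 A Piecewise-linear System with Prescribed Unstable Gains

A *program* is a finite family of disjoint rational polytopes $X_l\subset[0,1]^r$ and rational affine maps $T_l:X_l\to[0,1]^r$. The maps leave two coordinates $\xi_\nu,\xi_\omega$ unchanged. A *run* is an infinite sequence such that, for each $k$, $\xi_k\in X_l$ and $\xi_{k+1}=T_l\xi_k$ for some $l$. Its starting point is unrestricted.

The next lemma combines known techniques. These are the recursion of Hooper (1966), with backtracking as in Kari and Ollinger (2008), bit averages as in Kari (1996), and affine stack encodings (Koiran et al., 1994). Jeandel (2012) relates immortal machines to effective symbolic dynamics. We prove the version with a real parameter that we need.

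**Lemma 5.** There is a single program with the following property. For every closed $\mathcal D\subset[0,1]$ there is $\omega\in[0,1]$ such that a run with $(\xi_\nu,\xi_\omega)=(\nu,\omega)$ exists exactly when $\nu\in\mathcal D$. If $\mathcal D$ is effectively closed, a rational $\omega$ can be computed from the listing algorithm.

**Proof.** We first describe a machine with finitely many stacks and two accumulators $a,a'\in[0,1]$. It *blocks* when an instruction cannot be executed.

*(i) Testing $\nu$.* A *draw* chooses bits $b,b'$ and replaces $(a,a')$ by $(a+\nu-b,\ a'+\omega-b')$, which must remain in $[0,1]^2$. Such bits always exist. After $m$ draws, the bit averages are within $1/m$ of $\nu$ and $\omega$, whatever the initial accumulators.

We use numbers $\omega=\sum_{l\ge1}\omega_l4^{-l}$ with $\omega_l\in\{0,1\}$, whose digits can be recovered from these enclosures. Let $\mathsf M$ be a stack machine that keeps drawing bits and does the following in parallel. It reads the digits of $\omega$ as $n_0$ ones, a zero, and an oracle. It simulates the $n_0$-th oracle Turing machine and interprets the output as a list of rational open intervals. It halts when one of them contains an enclosure of $\nu$.

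Choose $\omega$ so that the listed intervals have union $\mathbb R\setminus\mathcal D$. This is always possible, by storing the list in the oracle. For effectively closed $\mathcal D$ the zero oracle suffices, and $\omega$ is then rational.

If $\nu\in\mathcal D$, then $\mathsf M$ never halts. Otherwise, it halts on every infinite bit sequence with the averaging property. König's lemma then gives $N$ such that $\mathsf M$ cannot perform $N$ steps from its initial configuration.

*(ii) Forcing the test into every run.* The operation Forward performs one step of $\mathsf M$ and records it, including any bits drawn, on a history stack. It blocks if $\mathsf M$ has halted. The operation Backward pops a record and undoes that step, including its effect on the accumulators. With two further stacks $S_0,S_1$ and a return stack, define for $i\in\{0,1\}$:

> **Sweep($i$)**
> 1. Save the control state of $\mathsf M$ and restart $\mathsf M$ above fresh bottom markers. Push a marker on $S_{1-i}$.
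> 2. While $S_i$ has a token on top: pop it, call Sweep($1-i$), push a token on $S_{1-i}$, do Forward.
> 3. While $S_{1-i}$ has a token on top: pop it, call Sweep($1-i$), push a token on $S_i$, do Backward.
> 4. Pop the markers of line 1, restore the saved state, and return.

The *budget* of a call is the number, possibly infinite, of consecutive tokens on top of $S_i$ when it starts. A call of finite budget $m$ makes calls of budgets $0,\dots,m-1,m-1,\dots,0$. By induction, it either blocks or returns with all stacks and accumulators restored. Nested calls therefore do not disturb the simulation of $\mathsf M$. If $\nu\in\mathcal D$, a call of infinite budget runs forever, given admissible draws. If $\nu\notin\mathcal D$, every call of budget at least $N$ blocks.

Suppose that $\nu\notin\mathcal D$ and that some execution, from an arbitrary configuration, is infinite. Every call begun during it has budget below $N$, and so returns with everything restored. Delete these calls. What remains is infinite, and consists of the rest of the initial activation, then the rest of the activation to which it returns, and so on.

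Line 2 cannot loop forever, since its budgets increase at each pass. Line 3 cannot either, since its budgets are finite and decrease. Thus infinitely many of these activations return.

Suppose one returns with $m$ tokens on top of its $S_i$. That stack is the $S_{1-i}$ of the next activation. The next activation pushes one more token, and its line 3 leaves all these tokens on its own $S_i$. It therefore returns with at least $m+1$ tokens. If $m\ge1$, it also makes a call of budget at least $m-1$. Some budget eventually reaches $N$, a contradiction.

*(iii) Encoding.* Make the machine deterministic by popping the drawn bits from one more stack with arbitrary content. Encode the control state by a rational coordinate, and keep $a,a',\nu,\omega$ as coordinates. Encode a stack over $\{1,\dots,A\}$ by $y\in[0,1]$, with pushing $c$ given by $y\mapsto(y+2c-1)/(2A)$. The images of these maps are disjoint closed intervals, and popping is the inverse map. Every $y$ represents a finite or infinite word, and every word is represented. Reading an exhausted stack blocks. Each instruction is now a rational affine map on a rational polytope, and these polytopes are disjoint. □

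Fix rationals $0<\alpha<\beta<1$ and a compact set $\mathcal C\subset[\alpha,\beta]$. Put

$$\lambda:=2/\alpha,\qquad\rho:=K\lambda,\qquad\nu(K):=(1-K)/\rho,\qquad\nu_0:=\nu(\beta).$$

The function $\nu$ is strictly decreasing. Take $\omega$ from Lemma 5 for $\mathcal D=\nu(\mathcal C)$, which is effectively closed if $\mathcal C$ is.

Homogenize the program by multiplying all constant terms by a variable $t$. Let $\delta_l(\xi,t)\ge0$ be the largest violation of the inequalities defining $X_l$. Define, componentwise,

$$T(\xi,t):=\min_l\{T_l(\xi,t)+L\,\delta_l(\xi,t)\}.$$

The polytopes are compact and disjoint, so for a large integer $L$ we have $T(\cdot,1)=T_l$ on $X_l$.

For $\zeta=(t,\psi,\xi)$, a scalar $s$ and $\Delta\ge0$, define $f=(f_t,f_\psi,f_\xi)$ by

$$\begin{aligned}\tau&=\min([t]_+,\Delta/\nu_0),\\\chi&=\min_l\delta_l(\xi,t)+|s|+|t-\tau|+|\xi_\omega-\omega t|+|\xi_\nu-\Delta|,\\f_t&=\min(\tau,[2\tau-\psi]_+),\qquad f_\psi=\min(2\tau,\,2[\psi]_++\chi),\\f_\xi&=\max(-\tau,\min(\tau,T(\xi,t))).\end{aligned}$$

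Here $t$ is an amplitude, $\chi$ detects errors, and $\psi$ amplifies any error until the amplitude vanishes. Note that $|f|_\infty\le2\tau$. Consider the system

$$\begin{aligned}&s^+=\rho t,\qquad q^+=\rho(s-t),\qquad e^+=\rho(s-t)-(1-K)[-e]_+,\\&\hat\zeta^+=\rho f(\zeta,s,\Delta),\qquad\zeta^+=\rho\hat\zeta,\qquad\Delta:=\big|[q]_+-[e]_+\big|.\end{aligned}\tag{3.5}$$

**Lemma 6.** If $K\in(0,1)\setminus\mathcal C$, every orbit of (3.5) tends to zero. If $K\in\mathcal C$, some orbit has $t_{2k}=\rho^{2k}\ge4^k$.

**Proof.** If $\zeta\to0$, all the other variables tend to zero. Divide the state at time $k$ by $\rho^k$. With $\nu=\nu(K)$, the normalized variables satisfy

$$s^+=t,\quad q^+=s-t,\quad e^+=s-t-\nu[-e]_+,\quad\zeta_{k+2}=f(\zeta_k,s_k,\Delta_k).$$

Since $0\le t_{k+2}\le[t_k]_+$ and $|\zeta_{k+2}|_\infty\le2[t_k]_+$, the normalized $\zeta$ is bounded. This settles the case $\rho<1$.

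Let $\rho\ge1$, so that $\nu<1$, and consider an orbit that does not tend to zero. If $t_k\le0$, then $\zeta$ vanishes at all later times of the same parity. Hence $t_k>0$ at all times of one parity, which we call *live*.

At live times, $t_{k+2}>0$ forces $\psi_k<2\tau_k\le2t_k$. Consequently $\psi_{k+2}<2t_{k+2}\le2\tau_k$, and so $\psi_{k+2}=2[\psi_k]_++\chi_k$. As $\psi$ is bounded, it follows that $\psi_k\le0$ and $\chi_k=0$ at every live time.

The live values of $t$ are then constant, and we scale them to $1$. The live values of $\xi$ form a run with $\xi_\omega=\omega$. Since $s=0$ at live times, $t=0$ between them. Therefore, for live $k$,

$$q_{k+2}=1,\qquad e_{k+2}=1-\nu-\nu^2[-e_k]_+.$$

This recursion is a contraction with fixed point $1-\nu$, so $\Delta_k\to\nu$ along live times. The constant coordinate $\xi_\nu$ equals $\Delta_k$, and hence equals $\nu$. Lemma 5 gives $\nu\in\mathcal D$, that is, $K\in\mathcal C$.

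Conversely, let $K\in\mathcal C$ and let $\xi$ start a run with parameters $(\nu,\omega)$. Take $t=q=1$, $e=1-\nu$, $\psi=s=0$ and $\hat\zeta=0$. Then $\Delta=\nu\ge\nu_0$, $\tau=1$ and $\chi=0$. These normalized values recur every two steps while $\xi$ follows the run. □

### 3.4 Every Compact Set Occurs

**Theorem 2.** There are absolute constants $n,n_g$ with the following property. For all rationals $0<\alpha<\beta<1$, there is a family of balanced pairs of these dimensions, indexed by $\omega\in[0,1]$, such that:

1. All matrices are diagonal. The model is rational and independent of $\omega$. The $P_i$ are affine in $\omega$ with rational coefficients.
2. Every compact $\mathcal C\subset[\alpha,\beta]$ equals $\mathcal N$ for some $\omega$. If $\mathcal C$ is effectively closed, a rational such $\omega$ can be computed from the listing algorithm.
3. For this $\omega$ and each $K\in\mathcal C$, unbounded KMAy sequences start arbitrarily near $u_p^\star$.

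**Proof.** *Construction.* Differences of two maxima of linear forms are closed under linear combinations and under maxima, because

$$\max(F-H,F'-H')=\max(F+H',F'+H)-(H+H').$$

Each component of $\lambda f$ is therefore such a difference in the variables $(\zeta,s,q,[e]_+)$. The number of forms is fixed, and their coefficients are rational affine functions of $\omega$. Use the following blocks, in this order:

- one register for each component $\zeta_l$, with output $\zeta_l$ and input $\lambda\hat\zeta_l$;
- gates with outputs $s$ and $q$, and respective inputs $\lambda t$ and $\lambda(s-t)$;
- a sensor with input $\lambda(s-t)$, whose output stands for $[e]_+$;
- for each $l$, two gates whose inputs are the forms in the two maxima representing $\lambda f_l$. The difference of their outputs defines $\hat\zeta_l$.

Every input is linear in the block outputs, hence is a diagonal quadratic form in $d$. Inputs of the gates and the sensor involve only earlier blocks. For such a block $j$, take $\Omega=\Gamma\sum_{j'<j}|d_{j'}|^2$, with an integer $\Gamma$ large enough for all $\omega\in[0,1]$. Finally, add one constraint with $B_i=0$ and with $P_i$ equal to minus the sum of all the others. It does not affect $d$, and it makes the pair balanced.

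Below we choose a rational $\beta_1\in[\max(\beta,1/2),1)$ that depends only on $\lambda$ and $\nu_0$. Give the registers an integer scale $\kappa>1/(1-\beta_1)$, and give the other blocks the scale $6\kappa$. Put $\beta_2=1-1/(5\kappa)$. Property 1 holds by construction.

We use one observation at every gain. If $\hat\zeta\to0$, Lemma 2(a) gives $x_j,d_j\to0$ in the registers. Once this holds in the registers, Lemma 2(a) gives it in all other blocks, in order. The KMAy sequence then converges to $u_p^\star$.

*Case $K\le\beta_1$.* Lemma 4 applies to every block. Thus every orbit of (3.5) is reproduced exactly by some KMAy sequence. For $K\in\mathcal C$, Lemma 6 gives a sequence with unbounded $t$, hence with unbounded $d$ and $x$. Rescaling it proves property 3.

Let $K\notin\mathcal C$. The map $\Psi$ defined by (3.5) is globally Lipschitz and positively homogeneous, and all its orbits tend to zero. The compactness argument of Theorem 1 gives uniform exponential convergence, so $|\Psi^N(y)|\le|y|/2$ for some $N$ and all $y$. Along any KMAy sequence, Lemma 4 shows that $y=(s,q,e,\hat\zeta,\zeta)$ satisfies $y_{k+1}=\Psi(y_k)+o(1)$. Hence $|y_{k+N}|\le|y_k|/2+o(1)$, so $\hat\zeta\to0$ and $K$ is stabilizing.

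*Case $\beta_1<K\le\beta_2$.* Lemma 4 still applies to the gates and the sensor, since $6\kappa(1-K)\ge6/5$. For the registers we need an estimate independent of $\kappa$.

Let $\eta$ be the largest absolute value of a register threshold. The penalty $\pi$ of a register is minimal at $z=\underline\eta$. The point $-x_j$ is within $|x_j|/\sqrt2$ of the cone $\{z=0\}$, and every point of that cone is within $\sqrt\eta$ of $\{z=\underline\eta\}$. Optimality therefore gives $|x_j+d_j|\le|x_j|/\sqrt2+\sqrt\eta$. Since $K\ge1/2$,

$$|x_j^+|\le0.9|x_j|+\sqrt\eta,\qquad|z_j|\le(2|x_j|+\sqrt\eta)^2,\qquad\eta^+\le\lambda|\hat\zeta|_\infty+(1-K)(|\zeta|_\infty+\eta).$$

The equations for $s,q,e,\hat\zeta$ in (3.5) hold up to $o(1)$. In particular,

$$\Delta^+\le(1-K)|e|+o(1),\qquad|\hat\zeta^+|_\infty\le2\lambda\Delta/\nu_0+o(1).$$

Write $\langle\cdot\rangle_k$ for the largest norm over times $0,\dots,k$. Up to additive constants independent of $k$, we obtain

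$$\langle\zeta\rangle_k\le c\langle\eta\rangle_k,\qquad\langle e\rangle_k\le c\langle\zeta\rangle_k,\qquad\langle\hat\zeta\rangle_k\le c(1-K)\langle e\rangle_k,$$

$$\langle\eta\rangle_k\le c\langle\hat\zeta\rangle_k+c(1-K)\langle\zeta\rangle_k,$$

where $c$ depends only on $\lambda$ and $\nu_0$. Choose $\beta_1$ so that $(c^4+c^2)(1-\beta_1)<1$. All these sequences are then bounded. The same inequalities hold for their upper limits, without additive constants, so these limits vanish. Thus $\hat\zeta\to0$ and $K$ is stabilizing.

*Case $K>\beta_2$.* A register has $L_j=2\kappa$, so $(1-K)L_j<2/5$. Lemma 2(b) gives convergence in the registers, and $K$ is stabilizing.

Hence $\mathcal N=\mathcal C$. The assertion about rational $\omega$ follows from Lemma 5. □

**Corollary 1.**

(a) For each rational $K\in(0,1)$, no algorithm decides whether $K$ is stabilizing for a given rational balanced pair. This remains true with the dimensions and the model fixed.

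(b) For some rational balanced pair, the smallest non-stabilizing gain is not a computable number.

(c) For every $\epsilon>0$, there is a rational balanced pair for which every rational gain is stabilizing, although $\mathcal N$ has measure greater than $1-\epsilon$.

**Proof.** For (a), fix $\alpha<K<\beta$. Given a Turing machine, list the rational intervals that miss $K$, and list all rational intervals once the machine halts. Theorem 2 produces a pair for which $K$ is stabilizing exactly when the machine halts. For (b), take $\mathcal C=[\gamma,\beta]$, where $\gamma\in(\alpha,\beta)$ is a noncomputable limit of a computable increasing rational sequence. For (c), take $\beta-\alpha>1-\epsilon/2$ and remove from $[\alpha,\beta]$ a computable open cover of the rationals of total length below $\epsilon/2$. □

*Remark 2.* The pairs of Theorem 2 are artificial, their constraints are nonconvex, and the divergent sequences start from specially chosen inputs. The theorem limits what a general stability criterion for KMAy can achieve. It says nothing about how often such behavior occurs in practice.

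## 4. ILLUSTRATIVE EXAMPLE

A disconnected set of stabilizing gains already appears with four inputs. Take $n=n_g=2$, $J=\operatorname{diag}(1,-1)$ and

$$B_1=-B_2=10J,\qquad P_1=-P_2=60J.$$

This is a single register of scale $10$ with input $Q=5z$. We show that

$$\mathcal N=[\,1/5,\ 18/19\,].$$

*Gains $K<9/10$.* Lemma 4 gives $z^+=5Kz+o(1)$, with equality for suitable initial thresholds. If $K<1/5$, then $z\to0$ and Lemma 2(a) gives convergence. If $K\ge1/5$, some sequence does not converge.

*Gains $K>18/19$.* The slope of $\pi$ lies in $[-1,1]$, so stationarity gives $(I+\theta J)d=-x$ with $|\theta|\le10(1-K)$. Each component of $x$ is multiplied by $1-K/(1\pm\theta)$. This is a uniform contraction, because $0<K/(10K-9)<2$.

*Gains $9/10\le K\le18/19$.* Consider a state with $x_2=0$, $x_1\ne0$ and $\overline\eta\ge\underline\eta\ge(2x_1/K)^2$. The penalty $\pi$ has slope $-1$ below $\underline\eta$ and is minimal there. A step with $d_1^2>\underline\eta$ is therefore worse than $(-\operatorname{sign}(x_1)\sqrt{\underline\eta},\,0)$. Among the other steps, $d_2=0$ is best. Minimizing over $d_1$ gives

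$$|d_1|=\min\Big(\sqrt{\underline\eta},\ \frac{|x_1|}{10K-9}\Big)\ge\frac{2|x_1|}K,$$

where the second entry is infinite at $K=9/10$. Hence $|x_1^+|=K|d_1|-|x_1|\ge|x_1|$. Also,

$$\overline\eta^+\ge\underline\eta^+=5Kd_1^2\ge4d_1^2\ge(2x_1^+/K)^2.$$

The assumed conditions thus persist, and the sequence does not converge.

On this plant KMAy converges for $K=0.95$, is unstable for $K=0.8$ and $K=0.5$, and converges again for $K=0.1$. MAy converges for all four gains.

## 5. CONCLUSIONS

For balanced quadratic pairs, with exact measurements and globally solved subproblems, the sets of non-stabilizing gains of KMAy are exactly the compact subsets of $(0,1)$. MAy is stable at every gain on the same pairs, so these failures come from the duplicated constraints alone. Stability of KMAy at one gain does not carry over to smaller gains. It is also not determined by the Lagrangian Hessians, and no algorithm decides it from the individual Hessians. Whether comparable behavior is possible with convex model constraints, or with a single constraint, remains open.
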